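# Least Change as Conditional Expectation: Which Broyden Updates Are Bayes Estimates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-Newton update can often be read as the conditional expectation of a random Hessian after one step. This paper asks which Broyden updates keep that meaning when applied repeatedly. The objective is a quadratic in $n\ge4$ variables whose positive definite Hessian has an arbitrary density, subject only to finiteness of the mean being estimated. Suppose that, for every first step and every conjugate second step, the two conditional expectations are successive Broyden updates of a fixed matrix, with any parameters whatever. We prove that both updates must use the negative parameter $\phi=-a/(2-a)$, where $a$ is the ratio of observed to predicted curvature. At $a=1$ this is the unsafeguarded parameter of the statistical quasi-Newton (SQN) method. If the inverse Hessian is averaged instead, the same hypothesis forces BFGS. We also find all densities under which each of these two updates is exact along all conjugate steps, and all under which SQN is exact along the steps of exact line searches. In each case they are the functions of a single least-change measure.

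Key Words: BFGS, conditional expectation, least change, negative Broyden family, Wishart model.

## 1 Introduction

The Broyden (1967) family of Hessian updates has one free parameter. BFGS is the usual choice, although negative parameters have done better in several numerical studies (Zhang and Tewarson, 1988; Byrd, Liu and Nocedal, 1992). Liu and Vander Wiel (2004) approached the choice statistically. They found that the conditional expectation of a Wishart Hessian is, in a limit, the BFGS update. They nevertheless based their SQN method on a least-change update, arguing that an estimate which is optimal within one iteration need not be right for a sequence of them.

Their argument raises a question. Is there any model, Wishart or otherwise, under which repeated Broyden updating *is* repeated conditioning? This paper answers it for quadratic objectives and conjugate steps. Two steps are enough to determine the update, and a full run determines the form of the model.

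### 1.1 Broyden updates and Bayes estimates

Consider
$$f(x)=f(x_0)+g_0'(x-x_0)+\tfrac12(x-x_0)'G(x-x_0),\qquad x\in\mathcal R^n,$$
where $g_0$ is known and $G>0$ is not. Matrix inequalities refer to the positive definite order. The step $\delta_k=x_k-x_{k-1}$ reveals the gradient difference $\gamma_k=G\delta_k$. Steps are *conjugate* if $\delta_k'\gamma_j=0$ for $j<k$.

Starting from a fixed $B_0>0$, a Broyden update takes $B=B_{k-1}$ to
$$B_+=B-\frac{B\delta\delta'B}{\delta'B\delta}+\frac{\gamma\gamma'}{\delta'\gamma}+\phi\,(\delta'B\delta)\,\omega\omega',\qquad \omega=\frac{\gamma}{\delta'\gamma}-\frac{B\delta}{\delta'B\delta}. \tag{1}$$
Following Liu and Vander Wiel, put
$$a=\frac{\delta'\gamma}{\delta'B\delta},\qquad r=\frac{\gamma'B^{-1}\gamma}{\delta'\gamma}-a,\qquad \lambda=1+\frac{\phi}{a}.$$
BFGS has $\phi=0$ and DFP has $\phi=1$. The SQN update has $\lambda=\max\{0,1-r^{-1}\}$. Thus SQN uses $\lambda=0$ whenever the result is positive definite, and it is singular otherwise.

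A *model* is a distribution for $G$ with a Lebesgue density $p$ on the positive definite matrices. No symmetry or smoothness is assumed. When estimating $G$ we take the steps to be linearly independent, and each may depend on the earlier observations. The *Bayes estimates* of $G$ on the *direct* and *inverse* scales are, respectively,
$$E(G\mid\gamma_1,\dots,\gamma_k)\qquad\text{and}\qquad\left[E(G^{-1}\mid\gamma_1,\dots,\gamma_k)\right]^{-1}.$$
We assume that $E(G)$ is finite when using the first and that $E(G^{-1})$ is finite when using the second. An updating scheme is *exact* if $B_k$ equals the Bayes estimate almost surely for $k=1,\dots,n$.

### 1.2 Preview of the results

The update selected on the direct scale is the following.

**Midpoint update:** Use (1) with $\phi=-a/(2-a)$, that is, with $\lambda=(1-a)/(2-a)$. Equivalently,
$$B_+=B-\frac{(2B\delta-\gamma)(2B\delta-\gamma)'}{2\,\delta'(2B\delta-\gamma)}+\frac{\gamma\gamma'}{2\,\delta'\gamma}. \tag{2}$$

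Theorem 1 shows that, for $n\ge4$, no other Broyden update can give the direct Bayes estimates along all pairs of conjugate steps. On the inverse scale the only possibility is BFGS. SQN is therefore excluded by this test, but it passes a narrower one that uses only the steps generated by exact line searches.

Theorems 2 and 3 identify the models. Write $\tilde G=B_0^{-1/2}GB_0^{-1/2}$. In each row of Table 1, among models concentrated on $\Omega$, the update is exact if and only if $p$ is almost everywhere on $\Omega$ a function of $\psi$.

Table 1: Three exact updating schemes and their measures of change.

| Update | Scale | Steps | $\psi$ | $\Omega$ |
|---|---|---|---|---|
| Midpoint | direct | all conjugate steps | $-\det\tilde G\,\det(2I-\tilde G)$ | $0<\tilde G<2I$ |
| BFGS | inverse | all conjugate steps | $\operatorname{tr}\tilde G-\ln\det\tilde G$ | $\tilde G>0$ |
| SQN | direct | exact line searches | $\lVert\tilde G-I\rVert_F^2$ | all symmetric $\tilde G$ |

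Section 2 reviews earlier work and formulates the two-step criterion. Section 3 proves that the criterion determines the update. Section 4 finds the models, and Section 5 discusses the meaning and limits of the results. The Appendix contains the remaining proofs.

## 2 Statistical Readings of Quasi-Newton Updates

### 2.1 Historical developments

Two of the measures in Table 1 are familiar. Byrd and Nocedal (1989) used the second to analyze BFGS, and Fletcher (1991) showed that BFGS minimizes it. The third defines SQN. Liu and Vander Wiel also obtained SQN as a limit of posterior modes, using a prior built around the current step direction. Their statistical derivations concern one iteration.

The closest work on sequences of steps is that of Hennig (2015), which builds on Hennig and Kiefel (2013). Hennig showed that many secant updates, including the one with $\lambda=0$, are one-step posterior means under Gaussian priors on symmetric matrices. His Lemmas 3.2 and 3.3 extend this to a whole run of exact line searches for DFP, and for BFGS on the inverse scale. As he points out, the prior covariance in those two cases involves the unknown matrix itself, and Gaussian priors do not respect positive definiteness. Carlon, Espath and Tempone (2022) enforce definiteness through the prior, but work with posterior modes and noisy gradients.

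These papers construct a model and compute its update. We work in the opposite direction and quantify over all models. In this respect our results resemble Geiger and Heckerman's (2002) characterization of the Wishart distribution. Their hypothesis is independence of certain blocks, whereas ours involves only conditional means.

The algebraic ingredients are classical. The updates with $\phi=a/(a+\theta)$ form Shanno's (1970) family, his parameter being $t=1+\theta$, so (2) is his formula at $t=-1$. The extreme matrices in Proposition 2 go back to Krein (1947), and their average is the central dilation of Davis, Kahan and Weinberger (1982). What we believe to be new is that conditioning singles out this update, together with the corresponding result for BFGS and the three descriptions of the models.

### 2.2 A two-step criterion

A Bayes estimate satisfies all past secant equations. If $B_1\delta_1=\gamma_1$, then (1) gives
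$$B_2\delta_1-\gamma_1=(\delta_2'\gamma_1)\left[1+\phi_2(a_2^{-1}-1)\right]\omega_2. \tag{3}$$
The bracket vanishes only for the symmetric rank-one update. Every other Broyden update generally loses the old equation on a nonconjugate step, while all of them keep it on a conjugate step. Conjugate steps are therefore the natural setting for a comparison.

**Two-step criterion:** For every pair of linearly independent vectors $u_1,u_2$, take the conjugate steps
$$\delta_1=u_1,\qquad \delta_2=u_2-\frac{\gamma_1'u_2}{\gamma_1'u_1}\,u_1,$$
and let $B_1,B_2$ be the Bayes estimates on the chosen scale. Almost surely, $B_1$ is a Broyden update of $B_0$ and $B_2$ is a Broyden update of $B_1$.

The criterion is a condition on the model. The parameters $\phi_1,\phi_2$ are unrestricted and may depend on everything observed.

## 3 Two Steps Determine the Update

### 3.1 Canonical coordinates

A linear change of variables preserves (1), conjugacy and both Bayes estimates, so the proofs take $B_0=I$. When $B=I$, $\delta=(1,0,\dots,0)'$ and $\gamma=(a,b')'$, equation (1) takes Liu and Vander Wiel's canonical form
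$$B_+=\begin{bmatrix}a&b'\\ b&I+\lambda bb'/a\end{bmatrix},\qquad\text{with Schur complement}\quad M=I+\frac{\phi\,bb'}{a^2}. \tag{4}$$
It also follows directly from (1) that, as bilinear forms on the hyperplane $\gamma^\perp$,
$$B_+=B-(1-\phi)\frac{B\delta\delta'B}{\delta'B\delta}. \tag{5}$$

After $k$ steps, choose an orthonormal basis whose first $k$ vectors span $V=\operatorname{span}(\delta_1,\dots,\delta_k)$, and write
$$G=\begin{bmatrix}A&N'\\ N&C\end{bmatrix},\qquad \Phi=C-NA^{-1}N'. \tag{6}$$
The blocks $A$ and $N$ are observed. The matrices sharing these blocks form an affine space, the *slice*.

The conditional density of $G$ is proportional to the restriction of a fixed Borel version of $p$ to the slice. This follows from Fubini's theorem one step at a time, because each step is nonrandom given the past. We always use this version of the conditional distribution, which is jointly measurable in the steps and the data. For conjugate steps and $k\le n-1$, the vector $\gamma_k$ has a conditional density on a space of dimension at least two. Hence $b\ne0$ and $\omega\ne0$ almost surely, and $B_k$ determines $\phi_k$.

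Finally,
$$G^{-1}=\begin{bmatrix}A^{-1}&0\\0&0\end{bmatrix}+Z\Phi^{-1}Z',\qquad Z=\begin{bmatrix}-A^{-1}N'\\ I\end{bmatrix}. \tag{7}$$
Both Bayes estimates are therefore positive definite members of the slice. Their Schur complements are $E(\Phi\mid\text{data})$ and $[E(\Phi^{-1}\mid\text{data})]^{-1}$.

### 3.2 Two consequences of conditioning

The first lemma uses the fact that a Bayes estimate does not depend on the order in which a plane is explored. The value $\theta=\infty$ stands for $\phi=0$.

**Lemma 1 (Common Parameter)** *Let $n\ge4$ and let the two-step criterion hold on either scale. There is a random variable $\theta\in\mathcal R\cup\{\infty\}$ such that, for every $u_1,u_2$, almost surely*
$$\phi_k=\frac{a_k}{a_k+\theta},\qquad k=1,2.$$
*For every $u\neq0$, the variable $\theta$ is almost surely a function of $Gu$.*

*Proof.* Fix a plane $V$. Let the first step be a unit vector $u\in V$ and let the second be the conjugate direction $\delta_2\in V$. In the notation of (6), $a_1=u'Au$ and $\delta_2'Au=0$. Define two matrices on $V$ by
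$$P=I-(1-\phi_1)uu',\qquad L=P-(1-\phi_2)\frac{P\delta_2\delta_2'P}{\delta_2'P\delta_2}.$$
By (5), the denominator equals $\delta_2'B_1\delta_2>0$.

For $w\in V^\perp$, put $x=-A^{-1}N'w\in V$. The vector $x+w$ is orthogonal to $\gamma_1$ and $\gamma_2$, so two applications of (5) give
$$(x+w)'B_2(x+w)=w'w+x'Lx.$$
Since $n\ge4$, the block $N$ almost surely has rank two, and $x$ ranges over all of $V$. The estimate $B_2$ depends on $V$ but not on $u$. Hence $L$ is almost surely the same for any finite number of choices of $u\in V$.

The vector $z=\phi_1Au+(1-\phi_1)a_1u$ satisfies $Pz=\phi_1Au$, and therefore $\delta_2'Pz=0$. It follows that $Lz=\phi_1Au$. Put $\theta(u)=a_1(1-\phi_1)/\phi_1$, which is a function of $Gu$. Then
$$Lu=0\quad\text{if }\phi_1=0,\qquad L\,(A+\theta(u)I)\,u=Au\quad\text{if }\phi_1\ne0. \tag{8}$$

Apply (8) to three pairwise independent directions in $V$. If two of them have $\phi_1=0$, then $L=0$ and all three do. Otherwise two have $\phi_1\ne0$. In that case $L$ is onto, so none has $\phi_1=0$. All three are then eigenvectors of $L^{-1}A-A$, with eigenvalues $\theta(u)$. A linear map of the plane with three such eigenvectors is scalar. In both cases the three values of $\theta(u)$ agree. Any two directions lie in a plane, so there is one random variable $\theta$ that equals each $\theta(u)$ almost surely.

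For the second parameter, note that $L\delta_2=\phi_2P\delta_2$. If $\theta=\infty$, then $L=0$ and $\phi_2=0$. Otherwise $L^{-1}=I+\theta A^{-1}$, so $\delta_2=\phi_2(I+\theta A^{-1})P\delta_2$. Multiplying by $\delta_2'A$ and using $\delta_2'AP=\delta_2'A$ gives
$$\delta_2'A\delta_2=\phi_2\left(\delta_2'A\delta_2+\theta\,\delta_2'P\delta_2\right).$$
This is $a_2=\phi_2(a_2+\theta)$. $\square$

The second lemma uses the fact that each conditional expectation is the average of the next one.

**Lemma 2 (No Drift)** *Let $X$ follow a model in dimension $m\ge3$, and let $\theta\in\mathcal R\cup\{\infty\}$ be constant. Suppose that, for almost every unit vector $e$, the Bayes estimate of $X$ given $Xe$ is almost surely the Broyden update of $I$ with $\phi=a/(a+\theta)$.*

*(i) On either scale, if $\theta=-\tau<0$, then $\tau\ne1$ and $X-\tau I$ is almost surely definite, with the sign of $1-\tau$.*

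*(ii) On the inverse scale, $E(X^{-1})=I$ implies $\theta=\infty$.*

*(iii) On the direct scale, $E(X)=I$ implies $\theta=-2$.*

*Proof.* Call $e$ *good* if the hypothesis holds for it. In (4),
$$\lambda=1+\frac1{a+\theta},\qquad M=I+\frac{bb'}{a(a+\theta)}. \tag{9}$$

(i) Since $M>0$, the inequality $a<\tau$ implies $b'b<a(\tau-a)$. Almost surely this implication holds on a countable dense set of good directions. If $X$ had eigenvalues on both sides of $\tau$, some unit vector in the plane of the two eigenvectors would have $a=\tau$ and $b\neq0$. The implication would then fail on an open set of nearby directions. Since $X$ has a density, it follows that almost surely $X>\tau I$ or $X<\tau I$.

The observed value of $a$ shows which inequality holds, so the Bayes estimate satisfies the same one. But the estimate has Rayleigh quotient $1$ at any vector orthogonal to $e$ and $Xe$. Thus $X>\tau I$ can have positive probability only if $\tau<1$, and $X<\tau I$ only if $\tau>1$.

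(ii) By (7), $M^{-1}$ is the conditional mean of the lower block of $X^{-1}$, so $E(M^{-1})=I$. If $\theta$ were finite, then by (i) the sign of $a+\theta$ would be almost surely constant. By (9), $\operatorname{tr}M^{-1}-(m-1)$ would then have a constant strict sign, a contradiction.

(iii) Averaging the lower block of (4) gives $E(\lambda b'b/a)=0$. If $\theta>-1$ or $\theta=\infty$, then (i) and (9) give $\lambda\ge1$ almost surely, which is impossible. Hence $\theta=-\tau$ with $\tau>1$, and $0<X<\tau I$.

Choose a plane in which almost every direction is good. In that plane let $e=(\cos\alpha,\sin\alpha)'$ and $e_\perp=(-\sin\alpha,\cos\alpha)'$. Define
$$a=e'Xe,\qquad \beta=e_\perp'Xe,\qquad c=e_\perp'Xe_\perp,$$
$$q=\sqrt{a(\tau-a)},\qquad \eta=\frac\beta q,\qquad \xi=\frac{c-\beta^2/a}{1-\eta^2}.$$
Because $X(\tau I-X)>0$, we have $|\eta|<1$, and so $\xi>0$. By (9),
$$E(\xi\mid Xe)=1\quad\text{for almost every }\alpha. \tag{10}$$

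Let dots denote derivatives in $\alpha$. From $\dot a=2\beta$ and $\dot\beta=c-a$ we obtain
$$\dot q=(\tau-2a)\eta,\qquad q\dot\eta=c-a-(\tau-2a)\eta^2=(1-\eta^2)(\xi-a).$$
Now introduce
$$J(\eta)=\tfrac12\left[\eta+(1-\eta^2)\operatorname{artanh}\eta\right].$$
This function is bounded, has the sign of $\eta$, and solves $(1-\eta^2)\,dJ/d\eta=1-2\eta J$. Therefore
$$\frac{d}{d\alpha}\,[qJ(\eta)]=(\tau-2a)\,\eta J+(1-2\eta J)(\xi-a).$$

The left side integrates to zero over $[0,2\pi]$. The right side is bounded in absolute value by a constant times $1+\xi$, so the integral and the expectation may be exchanged. Using (10) to replace $\xi$ by $1$ gives
$$0=\int_0^{2\pi}E\left[\,1-a+(\tau-2)\,\eta J(\eta)\right]d\alpha.$$
Here $E(a)=1$, and $\eta J(\eta)>0$ almost surely. Hence $\tau=2$. $\square$

### 3.3 The two updates

**Theorem 1 (Uniqueness)** *Let $n\ge4$ and let a model satisfy the two-step criterion.*

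*(a) On the direct scale, $G<2B_0$ almost surely and both updates are midpoint updates. In particular, both Broyden parameters are negative.*

*(b) On the inverse scale, both updates are BFGS updates.*

*Proof.* Fix $u_1$ and condition on $\gamma_1$. This fixes $B_1$, the hyperplane $H=\gamma_1^\perp$ and, by Lemma 1, the value of $\theta$.

Let $X$ be the matrix of the form $G$ on $H$ in a $B_1$-orthonormal basis. The columns of $Z$ in (7) span $H$, and $Z'GZ=\Phi$. Thus $X$ is a fixed congruence transform of $\Phi$ and has a conditional density in dimension $n-1\ge3$. The Bayes estimates of $X$ are the restrictions to $H$ of those of $G$. This follows from linearity on the direct scale and from (7) on the inverse scale. In particular, $E(X\mid\gamma_1)=I$ in case (a) and $E(X^{-1}\mid\gamma_1)=I$ in case (b).

For $\delta_2\in H$, observing $\gamma_2$ is the same as observing $X\delta_2$, since $u_1'\gamma_2=0$. Restricting (1) to $H$ gives the Broyden update of $I$ with the same $a_2$ and $\phi_2$.

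For each $u_2$, Lemma 1 gives $\phi_2=a_2/(a_2+\theta)$ almost surely. By Fubini's theorem, for almost every $\gamma_1$ this holds conditionally for almost every $u_2$. The map $u_2\mapsto\delta_2$ is linear and onto $H$, so it holds for almost every direction of $H$.

Lemma 2 therefore applies to the conditional distribution of $X$. It gives $\theta=-2$ in case (a) and $\theta=\infty$ in case (b). In case (a), Lemma 2(i) applied to $G$ itself then gives $G<2I$. Also $X<2I$ by the same lemma, so $a_1,a_2<2$ and both parameters are negative. $\square$

Neither the second step nor the bound on the dimension can be dropped.

**Proposition 1 (Sharpness)** *On each scale and for each $n\ge2$, there is a model whose Bayes estimate after any one step is the DFP update of $B_0$. When $n=3$, this model satisfies the two-step criterion.*

See Appendix A for a proof.

## 4 The Models

Theorem 1 does not say that suitable models exist. This section finds all models under which its two updates are exact for a full run, and then treats SQN along exact line searches.

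### 4.1 The midpoint update

The next proposition explains the name of (2). It also shows that, on a quadratic with $G<2B_0$, the update needs neither a safeguard nor a line search.

**Proposition 2 (Midpoint Update)** *Let $G$ be fixed with $0<G<2B_0$, and let $B_k$ be generated by (2) with nonzero steps and $\gamma_k=G\delta_k$.*

*(i) The matrices $K_k=2B_k-G$ are the BFGS updates of $K_0$. Consequently (2) is always defined and $B_k>G/2$.*

*(ii) If the steps are conjugate and $B_0=I$, then $B_k$ is the member of the slice (6) with $C=\frac12(C^-+C^+)$, where*
$$C^-=NA^{-1}N',\qquad C^+=2I-N(2I-A)^{-1}N'.$$

*(iii) Unit quasi-Newton steps strictly decrease $f$, and they either reach the minimizer or converge to it Q-superlinearly.*

See Appendix B for a proof.

A member of the slice lies strictly between $0$ and $2I$ exactly when $C^-<C<C^+$. Thus $B_k$ is halfway between the smallest and largest Hessians that the data allow.

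### 4.2 Models for all conjugate steps

After $n-1$ steps the slice is a line $G+svv'$, where $v$ is the unit normal to the steps. The next lemma recovers the form of a density from one linear condition on each such line.

**Lemma 3 (Lines)** *Let $n\ge2$ and $B_0=I$, and take $\psi$ and $\Omega$ from any row of Table 1. Let $p$ be the density of a model concentrated on $\Omega$, extended by zero, with $p\nabla\psi$ integrable. Suppose that, for almost every unit vector $v$ and almost every line in the direction $vv'$,*
$$\int p(G+svv')\,\frac{d}{ds}\psi(G+svv')\,ds=0. \tag{11}$$
*Then $p$ is almost everywhere on $\Omega$ a function of $\psi$.*

See Appendix C for a proof.

**Theorem 2 (Exact Models)** *Let $n\ge2$.*

*(a) For a model concentrated on $0<G<2B_0$, the midpoint update is exact on the direct scale along all conjugate steps if and only if $p$ is almost everywhere on that set a function of $\det\tilde G\,\det(2I-\tilde G)$.*

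*(b) For a model with $E(G^{-1})$ finite, BFGS is exact on the inverse scale along all conjugate steps if and only if $p$ is almost everywhere on $G>0$ a function of $\operatorname{tr}\tilde G-\ln\det\tilde G$.*

*Proof.* (a) On the slice (6),
$$-\psi(G)=\det A\,\det(2I-A)\,\det(C-C^-)\,\det(C^+-C).$$
The reflection $C\mapsto C^-+C^+-C$ preserves this expression, the set $C^-<C<C^+$ and Lebesgue measure. If $p$ is a function of $\psi$, the conditional mean of $C$ is therefore $\frac12(C^-+C^+)$. Proposition 2(ii) gives exactness.

Conversely, fix $v$ and obtain $n-1$ steps by successively conjugating a basis of $v^\perp$. Then $C$ is a scalar, and $d\psi/dC$ is a constant multiple of $C-\frac12(C^-+C^+)$. Exactness gives (11) on almost every line of positive mass, and (11) is trivial on lines of zero mass. Since $\nabla\psi$ is bounded on $\Omega$, Lemma 3 applies.

(b) By equation (12) of Appendix B with $K_0=I$, the BFGS matrix is the member of the slice with $\Phi=I$. So exactness means $E(\Phi^{-1}\mid\text{data})=I$. On the slice, $\psi(G)$ differs by a constant from
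$$\psi_0(\Phi)=\operatorname{tr}\Phi-\ln\det\Phi,\qquad\text{whose gradient is}\quad\nabla\psi_0=I-\Phi^{-1}.$$

For each $\ell$, the function $\min\{\psi_0-\ell,0\}$ is Lipschitz with compact support in the cone. Its gradient integrates to zero, so $\int_{\psi_0\le\ell}\nabla\psi_0\,d\Phi=0$. It follows that $\int h(\psi_0)\nabla\psi_0\,d\Phi=0$ for every Borel $h$ for which the integral converges absolutely. This proves sufficiency.

Conversely, after $n-1$ steps chosen as in (a), $\Phi$ is a scalar and $d\psi/dC=1-\Phi^{-1}$. Exactness is again (11). The function $p\nabla\psi=p\,(I-G^{-1})$ is integrable, so Lemma 3 applies. $\square$

Examples for (a) are the symmetric matrix beta distributions, including the uniform distribution on $0<G<2B_0$. Examples for (b) are the Wishart distributions with $\nu>n+1$ degrees of freedom and mode $B_0$, whose densities are proportional to $\exp\{-(\nu-n-1)\psi/2\}$. No large-sample limit is involved.

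### 4.3 Exact line searches and SQN

With exact line searches, all Broyden methods whose matrices stay positive definite take the same steps on a quadratic. The steps are conjugate, and when $B_0=I$ the first $k$ of them span
$$V_k=\operatorname{span}(g_0,Gg_0,\dots,G^{k-1}g_0)$$
(Nocedal and Wright, 1999, Chapters 5 and 8). Call these the *line search steps*. Under any model there are almost surely $n$ of them. Only the first direction is now free, so exactness is a weaker requirement than before.

**Theorem 3 (SQN Models)** *Let $n\ge2$ and let $E(G)$ be finite. The SQN update is exact on the direct scale along the line search steps, for every $g_0\ne0$, if and only if $p$, extended by zero to all symmetric matrices, is almost everywhere a function of $\|\tilde G-I\|_F$. Such a model is concentrated on $\|\tilde G-I\|_F<1$.*

*Proof.* Let $e_1,\dots,e_n$ be the Lanczos basis. Thus $e_1=g_0/\|g_0\|$, the first $k$ vectors span $V_k$, and $G$ is tridiagonal with positive off-diagonal entries. Let $T_k$ be the member of the $k$-th slice with $C=I$, and let $T_0=I$.

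Suppose $T_k>0$. The vector $T_k\delta_{k+1}$ lies in $V_{k+1}$ and, by conjugacy, is orthogonal to $V_k$. It is therefore a nonzero multiple of $e_{k+1}$. By (4), the update of $T_k$ with $\lambda=0$ leaves its quadratic form unchanged on $(T_k\delta_{k+1})^\perp$, which contains $V_{k+1}^\perp$. By (3), applied to each earlier step, the update agrees with $G$ on $V_{k+1}$. Hence it equals $T_{k+1}$.

Bayes estimates are positive definite, and SQN uses $\lambda=0$ whenever either its result or the result for $\lambda=0$ is positive definite. So SQN is exact if and only if the $k$-th Bayes estimate is $T_k$ for every $k$.

If $p$ is a function of $\|G-I\|_F$, then on each slice it is invariant under $C\mapsto2I-C$. The Bayes estimate is then $T_k$.

Conversely, suppose that SQN is exact. After $n-1$ steps the slice is a line with $v=e_n$, and the conditional mean of $v'Gv$ is $1$. The derivative of $\psi=\|G-I\|_F^2$ along the line is $2(v'Gv-1)$, so (11) holds on this line. This is true for every $e_1$ and for almost every $G$ with $p(G)>0$.

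The map $(G,e_1)\mapsto(G,e_n)$ is smooth on the open set of full measure where the Lanczos process runs for $n$ steps. It is its own inverse, because starting from $e_n$ produces the same basis in reverse order. It therefore preserves null sets. Thus (11) holds for almost every pair $(G,v)$ with $p(G)>0$, and hence on almost every line for almost every $v$. Since $p\nabla\psi=2p\,(G-I)$ is integrable, Lemma 3 applies.

Finally, every sphere about $I$ of radius greater than one contains a relatively open set of indefinite matrices. There $p$ vanishes, which proves the last statement. $\square$

Restricting the steps does not rescue every update.

**Proposition 3 (Signs)** *Let $2\le k\le n-1$ and take any one rule for choosing conjugate steps. Suppose that $B_{k-1}$ and $B_k$ are Bayes estimates and that $B_k$ is a Broyden update of $B_{k-1}$. On the direct scale, $\lambda_k$ is neither almost surely positive nor almost surely negative. On the inverse scale, the same is true of $\phi_k$.*

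See Appendix D for a proof.

Thus for $n\ge3$, even along line search steps, no model makes BFGS exact on the direct scale, SQN exact on the inverse scale, or DFP exact on either.

## 5 Discussion

### 5.1 Least change and conditional expectation

In each row of Table 1, the matrix $B_k$ minimizes $\psi$ over the members of the slice in $\Omega$. For the midpoint update this follows from the reflection symmetry and the strict concavity of $\ln(-\psi)$. For BFGS and SQN the minimizers are $\Phi=I$ and $C=I$. Theorems 2 and 3 therefore say that, for these three schemes, least change and conditional expectation agree throughout a run exactly when the model's density depends only on the measure of change.

The results support Liu and Vander Wiel's view that BFGS inflates the Hessian. On the direct scale, any positive $\lambda$ adds curvature that a sequence of conditional expectations cannot add on average. The only update that passes the two-step test there has $\lambda=(1-a)/(2-a)$. It raises the unexplored curvature when the observed curvature is smaller than predicted and lowers it in the opposite case. When the prediction is correct it uses $\lambda=0$, as SQN does.

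The results also qualify that view. On the inverse scale BFGS has no drift under the models of Theorem 2(b), and its unit step is the conditional expectation of the Newton step. The choice between BFGS and a negative parameter thus depends on whether the Hessian or its inverse is to be estimated.

### 5.2 Possible extensions

The theorems concern a constant Hessian, and they do not rank the updates as optimizers. On general functions the midpoint update would need a safeguard, since by (4) it preserves positive definiteness for $a<2$ only when $a+r<2$. We have not tested it numerically.

One classification remains open. Along line search steps alone, both SQN and the midpoint update are exact on the direct scale under suitable models. We do not know whether any other rule $\phi=\phi(a,r)$ has this property in every dimension.

## Appendix: Proofs of Supporting Results

### A. Proof of Proposition 1

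Take the inverse Wishart density proportional to
$$(\det G)^{-(\nu+n+1)/2}\exp\{-\tfrac\kappa2\operatorname{tr}G^{-1}\},\qquad\nu>n+1.$$
It is invariant under rotations, so the step may be taken along the first axis. Then $\det G=a\det\Phi$ and, by (7),
$$\operatorname{tr}G^{-1}=a^{-1}+\operatorname{tr}(M\Phi^{-1}),\qquad M=I+bb'/a^2.$$
Given $(a,b)$, the matrix $\Phi$ is therefore inverse Wishart with $\nu+1$ degrees of freedom and scale $\kappa M$. The standard moment formulas (Anderson, 1984, Chapter 7) give
$$E(\Phi\mid a,b)=\frac{\kappa M}{\nu-n+1},\qquad \left[E(\Phi^{-1}\mid a,b)\right]^{-1}=\frac{\kappa M}{\nu+1}.$$
By (4), $M$ is the Schur complement of the DFP update. Take $\kappa=\nu-n+1$ on the direct scale and $\kappa=\nu+1$ on the inverse scale.

Now let $n=3$. The Bayes estimate $B_2$ and the BFGS update of $B_1$ both agree with $G$ on the plane of the steps. They therefore differ by a multiple of $vv'$, where $v$ is normal to that plane. The vector $\omega_2$ is orthogonal to both steps and is almost surely nonzero, so it is a multiple of $v$. Hence $B_2$ is a Broyden update of $B_1$. $\square$

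### B. Proof of Proposition 2

(i) Since $K\delta=2B\delta-\gamma$, doubling (2) and subtracting $G$ gives
$$K_+=K-\frac{K\delta\delta'K}{\delta'K\delta}+\frac{\gamma\gamma'}{\delta'\gamma}.$$
This is BFGS, which preserves $K>0$.

(ii) Let the columns of $S$ be the first $k$ conjugate steps. For any $K_0>0$, the BFGS matrices satisfy
$$K_k=\left[K_0-K_0S(S'K_0S)^{-1}S'K_0\right]+GS(S'GS)^{-1}S'G. \tag{12}$$
This follows by induction. The last term is $\sum_{j\le k}\gamma_j\gamma_j'/\delta_j'\gamma_j$, which annihilates $\delta_{k+1}$. The next update therefore adds one term to that sum and takes the Schur complement of the bracket along $\delta_{k+1}$. Successive Schur complements compose, which gives (12) for $k+1$.

With $K_0=2I-G$, the lower block of (12) is $(C^+-C)+C^-$, where $C$ is the lower block of $G$. The other blocks agree with those of $G$. Thus $B_k=(K_k+G)/2$ is as stated.

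(iii) Let $g_k=\nabla f(x_k)$. For $\delta_k=-B_{k-1}^{-1}g_{k-1}\neq0$,
$$f(x_k)-f(x_{k-1})=-\tfrac12\delta_k'K_{k-1}\delta_k<0,\qquad g_k=\tfrac12(G-K_{k-1})\delta_k.$$
We use the following case of Byrd and Nocedal (1989, Theorem 3.2). If $K_0>0$ and $G>0$, then BFGS updates with any infinite sequence of nonzero steps and $\gamma_k=G\delta_k$ satisfy $\|(K_{k-1}-G)\delta_k\|/\|\delta_k\|\to0$. By (i), $\|\delta_k\|\le2\|G^{-1}\|\,\|g_{k-1}\|$. Hence $\|g_k\|/\|g_{k-1}\|\to0$ unless the iteration terminates. $\square$

### C. Proof of Lemma 3

The proof adapts the Fourier slice argument for ray transforms of vector fields (see Sharafutdinov, 1994) to lines with rank-one directions. Let $W=p\nabla\psi$, extended by zero. For symmetric $\Theta$ define
$$\hat W(\Theta)=\int e^{i\operatorname{tr}(\Theta G)}\,W(G)\,dG.$$

If $v'\Theta v=0$, the exponential is constant along lines in the direction $vv'$. So (11) gives
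$$v'\hat W(\Theta)v=0\quad\text{whenever}\quad v'\Theta v=0, \tag{13}$$
at first for almost every unit $v$. To obtain (13) for any unit $v$, take such vectors $v_j\to v$, replace $\Theta$ by $\Theta-(v_j'\Theta v_j)v_jv_j'$, and use the continuity of $\hat W$.

Suppose that $\Theta$ has one positive and $n-1$ negative eigenvalues. Apply the same congruence to $\Theta$ and $\hat W(\Theta)$ so that $\Theta=\operatorname{diag}(1,-I)$. Then (13) says that
$$\hat W_{11}+2\hat W_{12}\,y+y'\hat W_{22}\,y=0\quad\text{for every unit vector }y.$$
Comparing $y$ with $-y$ gives $\hat W_{12}=0$, and then $\hat W_{22}=-\hat W_{11}I$. Thus $\hat W(\Theta)$ is a multiple of $\Theta$. For any symmetric $Y_1,Y_2$, the function
$$R(\Theta)=\operatorname{tr}(\Theta Y_1)\operatorname{tr}(\hat W(\Theta)Y_2)-\operatorname{tr}(\Theta Y_2)\operatorname{tr}(\hat W(\Theta)Y_1)$$
therefore vanishes at every $\Theta$ of this signature.

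Now let $\Theta$ be any symmetric matrix whose largest eigenvalue is simple. Since $W$ vanishes outside the positive definite cone, $z\mapsto R(\Theta+zI)$ is holomorphic for $\operatorname{Im}z>0$ and continuous up to the real axis. It vanishes on the real interval where $\Theta+zI$ has the signature above. By the reflection principle it vanishes identically. Hence $R(\Theta)=0$, and by continuity $R\equiv0$.

Inverting the Fourier transform gives $\partial_{Y_1}(p\,\partial_{Y_2}\psi)=\partial_{Y_2}(p\,\partial_{Y_1}\psi)$ as distributions on $\Omega$. The second derivatives of $\psi$ cancel, leaving
$$(\partial_{Y_2}\psi)\,\partial_{Y_1}p-(\partial_{Y_1}\psi)\,\partial_{Y_2}p=0.$$
Wherever $\nabla\psi\ne0$, the vector fields $(\partial_{Y_2}\psi)Y_1-(\partial_{Y_1}\psi)Y_2$ span the tangent space of the level set of $\psi$.

In each row of Table 1, $\psi$ has a positive derivative along every ray from $I$ within $\Omega\setminus\{I\}$, and it has the same range on every ray. The value of $\psi$ and the direction of the ray therefore identify $\Omega\setminus\{I\}$ smoothly with the product of an interval and a connected sphere. All distributional derivatives of $p$ along the sphere vanish. So $p$ is almost everywhere a function of $\psi$. $\square$

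### D. Proof of Proposition 3

Condition on the first $k-1$ observations. They determine coordinates in which $B_{k-1}=I$ and $\delta_k$ lies along the first axis, so $B_k$ has the form (4), with $b\ne0$ almost surely.

On the direct scale the conditional mean of $B_k$ is $I$. Hence $\lambda_kb'b/a$ has conditional mean zero. On the inverse scale the conditional mean of $B_k^{-1}$ is $I$. Hence $(n-1)-\operatorname{tr}M^{-1}$ has conditional mean zero. These two quantities have the signs of $\lambda_k$ and $\phi_k$, respectively. $\square$
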